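# Below the Noise Floor: From Lipschitz Denoisers to Dimension-Free Guarantees for Denoising Score Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score distillation (DSD) trains a diffusion teacher on data corrupted by Gaussian noise of variance $\sigma^2$ and distills it into a one-step generator. The student can be much cleaner than the teacher, although the data supervise no noise level below $\sigma^2$. We prove a quantitative unique continuation theorem that gives conditions under which this extrapolation succeeds.

Assume that the data law and the student's law can each be denoised nearly optimally, in mean square, by some $L$-Lipschitz network. Suppose these approximation errors and the discrepancy at the observed noise level total $\eta\le1$ per pixel, in units of $\sigma^2$. Then at any level $\tau\le\sigma^2/2$ the squared Wasserstein error per pixel is $O(\sigma^2\eta^\theta)$, where $\theta=c(\tau/\sigma^2)^\beta$ and $\beta>L$ is arbitrary. The constants do not depend on the dimension. No linearity, log-concavity, density, or pointwise bound on the true scores is needed.

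The same estimate covers Lipschitz networks trained by consistency, even when they are not gradient fields. For a finite class of bounded, stable Lipschitz networks that fits the data, it gives a noisy-sample complexity linear in the logarithm of the class size. Conversely, the estimate fails for $\beta<L/2$, and neither law's Lipschitz approximation can be dropped.

## 1 Introduction

A diffusion model needs a denoiser at every noise level. Data corrupted at variance $\sigma^2$ provide regression targets only at levels $t\ge\sigma^2$ [7, 8]. Generating clean samples therefore requires running the heat equation backward. Classical deconvolution theory gives logarithmic rates for this problem in fixed dimension [3, 9, 10]; see [19] for the diffusion setting.

Chen et al. [5] nevertheless found that distilling a noisy-data teacher improves it greatly. On CIFAR-10 at $\sigma=0.2$, the FID falls from 12.21 to 4.77. Their method, DSD, has since been extended to other corruptions [20]. Their theorem treats Gaussian data on a subspace, an exact teacher, and a linear generator of the correct rank. It shows that noise orthogonal to the subspace is removed. It does not say whether a student can recover structure that the noise has blurred.

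The difficulty is the dimension. A trained teacher has a small error *per pixel*, so its total error grows with the number $d$ of pixels. The noisy student and the noisy data may then be almost mutually singular, and estimates based on total variation say nothing. Moreover, two laws can be exponentially close after noising and still have a constant per-pixel distance before it [11].

This work shows that Lipschitz denoising networks rule out that behavior, uniformly in $d$. Lipschitz scores are a common hypothesis in sampling theory [4]. We need only that a Lipschitz network with small excess denoising risk *exists*. For the data law, that network never has to be found.

Three lines of work are closest to ours.

* Klartag and Putterman [15] prove log-convexity along the heat flow for the norms of conditional expectations under a log-concave law. Their differential identities underlie our Lemma 3.
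* Baliga [2, Proposition 9] proves a dimension-free near-monotonicity of the ratio of relative Fisher information to relative entropy. This is also a statement of log-convexity type, and that paper also considers noisy samples. Both laws must have positive densities, with pointwise bounds on their log-Hessians and on all posterior covariances.
* Daras et al. [6, 7] and Kruse et al. [16] show that *exact* consistency determines the denoiser below the noise level. For Gaussian noise their arguments require a gradient or density-ratio structure. Kruse et al. remove this requirement for four non-Gaussian noise models.

Our contributions are the following.

* **Dimension-Free Recovery Below the Noise Level.** For a stable Lipschitz teacher, Theorem 1 bounds the student's error by the teacher's risk, the distillation loss, and the two Lipschitz approximation errors. Theorem 2 replaces the two losses by the distance between the noised laws. It is a Wasserstein counterpart of the Proximal FID principle proposed in [5].
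* **Consistency and Finite Samples.** Theorem 3 gives the same estimate for approximately consistent Lipschitz networks, with no gradient structure. Theorem 4 gives a statistical guarantee for a penalized form of DSD over a finite network class.
* **Limits of Extrapolation.** Theorem 5 shows that the optimal Hölder exponent decays like $(\tau/\sigma^2)^{\Theta(L)}$. Proposition 6 uses standard coding arguments to show that both approximation hypotheses are needed.

## 2 Background

### 2.1 Diffusion Models

All laws are on $\mathbb R^d$ and have finite second moment. Noise levels are indexed by their variance. For $X\sim\nu$ and an independent $\xi\sim\mathcal N(0,I_d)$, let $\nu_t$ be the law of $X+\sqrt t\,\xi$. The optimal denoiser is
$$m^\nu_t(y)=\mathbb E[X\mid X+\sqrt t\,\xi=y]=y+t\nabla\log\nu_t(y).$$
Its Jacobian is the posterior covariance divided by $t$. Its mean squared error satisfies $\mathrm{mmse}_\nu(t)\le td$.

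A *network* is a jointly measurable family $f=(f_t)$ of maps $\mathbb R^d\to\mathbb R^d$. It is $L$-Lipschitz if every $f_t$ is. We write
$$e_\nu(f,t)=\|f_t-m_t^\nu\|_{L^2(\nu_t)},$$
so that $e_\nu(f,t)^2$ is the excess denoising risk.

### 2.2 Score Distillation Methods

Fix a probability density $w$ on $[\sigma^2,\infty)$ with $w\le\sigma^{-2}$ everywhere and $w\ge\sigma^{-2}/4$ on $[\sigma^2,2\sigma^2]$. One example is the likelihood weighting $w(t)=\sigma^2/t^2$. Put
$$\mathcal E_\nu(f)=\int_{\sigma^2}^\infty e_\nu(f,t)^2\,w(t)\,dt .$$
For the data law $p$ and a teacher $f$, the quantity $\mathcal E_p(f)$ is the teacher's excess risk. For a student $\mu=G_\sharp\mathcal N(0,I_d)$, the quantity $\mathcal E_\mu(f)$ is the idealized Fisher distillation loss of [5, 21].

### 2.3 Ambient Tweedie

Given a noisy observation $y\sim p_{\sigma^2}$, set
$$y_t=y+\sqrt{t-\sigma^2}\,\xi,\qquad z_t=y-\frac{\sigma^2\xi}{\sqrt{t-\sigma^2}} .$$
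Tweedie's formula gives $\mathbb E[z_t\mid y_t]=m_t^p(y_t)$. Up to weighting and terms independent of $f$, the loss of [7] is
$$\ell_f(y)=\int_{\sigma^2}^\infty\mathbb E_\xi\big[|f_t(y_t)|^2-2\langle f_t(y_t),z_t\rangle\big]\,w(t)\,dt. \tag{1}$$
Thus $\mathbb E\,\ell_f(y)-\mathcal E_p(f)$ does not depend on $f$.

## 3 Distillation with Lipschitz Denoisers

**Problem Statement.** We observe independent samples from $p_{\sigma^2}$, with $\sigma$ known. We want a student $\mu$ that is close to $p$ at a target level $0<\tau\le\sigma^2/2$, and ultimately at level zero.

Fix $L\ge1$ and define the *Lipschitz defect* of a law $\nu$ by
$$\delta_\tau(\nu)=\inf_{g\ L\text{-Lipschitz}}\mathcal R_\nu(g),\qquad \mathcal R_\nu(g)=\int_{\tau/4}^{2\sigma^2}e_\nu(g,t)^2\,\frac{dt}{t}.$$
This is the excess loss of the best $L$-Lipschitz diffusion model trained on unlimited clean samples of $\nu$. We write $\delta_0$ when the integral starts at zero.

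The defect vanishes in several familiar cases.

* Every log-concave law has zero defect with $L=1$, by the Brascamp–Lieb inequality. This includes the data and generators in the theory of [5].
* Rotated products of arbitrary blocks of diameter at most $\rho$ have zero defect when $L\ge\rho^2/\tau$.

**Phase I: Denoising Pretraining.** Choose a teacher $\hat f$ minimizing the empirical average of (1) over a network class $\mathcal F$.

**Phase II: Penalized Distillation.** Choose a student that makes
$$\mathcal J(\mu)=\mathcal E_\mu(\hat f)+\min_{g\in\mathcal F}\mathcal R_\mu(g) \tag{2}$$
small. The first term is the DSD loss. The second asks the fake diffusion model $g$ to be accurate on the student's own samples, including below $\sigma^2$. It involves no data. Only Theorem 4 uses this particular procedure.

**A Toy Example.** Let $p=\frac12\mathcal N(\mathbf 1,I_d)+\frac12\mathcal N(-\mathbf 1,I_d)$. Then
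$$m^p_t(y)=\frac{y}{1+t}+\frac{t}{1+t}\tanh\Big(\frac{\langle\mathbf 1,y\rangle}{1+t}\Big)\mathbf 1 .$$
Its Lipschitz constant is of order $d$, so dimension-free pointwise hypotheses fail. Now replace the hyperbolic tangent by $2\langle\mathbf 1,y\rangle/d$ clipped to $[-1,1]$. The resulting network is 2-Lipschitz, and its excess risk at bounded noise levels is exponentially small in $d$. The defect ignores regions that the noisy data rarely visit.

## 4 Theory

Fix $L\ge1$ and $\beta>L$. Unless stated otherwise, $C,c>0$ depend only on $L$ and $\beta$. We write
$$\theta=c\,(\tau/\sigma^2)^\beta .$$

**Assumption 1 (Normalization).** The number $r>0$ satisfies $\mathrm{mmse}_p(t)\le rt$ and $\mathrm{mmse}_\mu(t)\le rt$ for $t\le2\sigma^2$.

This always holds with $r=d$, which gives per-pixel statements. If each law lies in an affine subspace of dimension $k$, it holds with $r=k$.

**Assumption 2 (Stable Teacher).** The teacher $f$ is $L$-Lipschitz on $[\sigma^2,\infty)$. For some $A\ge1$,
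$$\Gamma(t):=\exp\int_{\sigma^2}^t\frac{\mathrm{Lip}(f_q)-1}{q}\,dq\ \xrightarrow[t\to\infty]{}\ 0,\qquad\int_{\sigma^2}^\infty\frac{\Gamma(t)^2}{t^2w(t)}\,dt\le A .$$

The constant $A$ measures how the teacher's sampler amplifies errors made above $\sigma^2$. If $\mathrm{Lip}(f_t)\le L\sigma^2/t$ and $w(t)=\sigma^2/t^2$, then $A=e^{2L}$ works.

**Theorem 1 (Distillation below the noise level).** *Under Assumptions 1 and 2, set*
$$\eta_\tau=\frac{A\big(\mathcal E_p(f)+\mathcal E_\mu(f)\big)+\delta_\tau(p)+\delta_\tau(\mu)}{\sigma^2r}.$$
*For every $0<\tau\le\sigma^2/2$,*
$$W_2^2(p_\tau,\mu_\tau)\le C\sigma^2r\,\big(\eta_\tau+\eta_\tau^{\theta}\big). \tag{3}$$
*If $\eta_0\le1/e$, then also*
$$W_2^2(p,\mu)\le C\sigma^2r\,\big(\log(1/\eta_0)\big)^{-1/\beta}. \tag{4}$$

For comparison, the Ambient-Truncated sampler [8] with a *perfect* teacher outputs $m^p_{\sigma^2}(y)$, where $y\sim p_{\sigma^2}$. This output is underdispersed (see, for example, [14]). If $p$ has total variance $V$, the sampler's $W_2$ error is at least
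$$\sqrt V-\sqrt{V-\mathrm{mmse}_p(\sigma^2)}\ \ge\ \frac{\mathrm{mmse}_p(\sigma^2)}{2\sqrt V}.$$
When $V$ and $\mathrm{mmse}_p(\sigma^2)$ are both of order $d$, this is a constant error per pixel. By (4), a student of an imperfect teacher does better once $\eta_0$ is below a threshold independent of $d$.

*Proof sketch of Theorem 1.* Run the reverse diffusions $X$ of $p$ and $X'$ of $\mu$ with the same Brownian motion. The difference
$$D_t=m_t^\mu(X_t')-m_t^p(X_t)$$
is a martingale as $t$ decreases. It is small near $\sigma^2$, and we must show that it stays small.

We use a Carleman estimate, in the tradition of backward uniqueness for parabolic equations [1, 18]. There are two obstacles to applying it.

The first is that the estimate needs an upper bound on $\nabla m_t^p$, while we only assume that $m_t^p$ is close in $L^2$ to a Lipschitz map. Itô's isometry turns this closeness of values into closeness of Jacobians. That suffices for Lipschitz test functions (Lemmas 2 and 3).

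The second is that the student's network is accurate only at $X'_t$, and the data's network only at $X_t$. Their difference need not solve any useful equation. We filter it through an approximate reverse diffusion to obtain a Lipschitz field $u$ with $u_t(X_t)\approx D_t$. The filter multiplies the mismatch $X'-X$ by the large Carleman parameter. But $X'-X$ is a time integral of $D$, so in the Carleman norm it is smaller than $D$ by the same parameter. The two factors cancel, and the estimate closes (Lemma 4). Appendix B gives the details.

The next two results do not need Assumption 2. Chen et al. [5] propose evaluating a generator by adding noise to its samples and comparing them with the noisy data. The following theorem justifies this in Wasserstein distance when both defects are small.

**Theorem 2 (Proximal distance).** *For any $p,\mu$, the conclusions of Theorem 1 hold with $r=d$ and*
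$$\eta_\tau=\frac{W_2^2(p_{\sigma^2},\mu_{\sigma^2})+\delta_\tau(p)+\delta_\tau(\mu)}{\sigma^2d}.$$

The argument does not require the second process to come from a probability law by adding noise. Let $g$ be an $L$-Lipschitz network on $[\tau/2,\sigma^2]$ with $\sup_t|g_t(0)|<\infty$. Run its sampler from any initial law $X'_{\sigma^2}\sim\nu$:
$$X'_t=X'_{\sigma^2}+\int_t^{\sigma^2}\frac{g_q(X'_q)-X'_q}{q}\,dq+B_{\sigma^2-t},$$
where $B$ is an independent Brownian motion. Put $\hat X=g_{\tau/2}(X'_{\tau/2})$. The consistency error, in the sense of [6], is
$$\chi(t)^2=\mathbb E\,\big|g_t(X'_t)-\mathbb E[\hat X\mid X'_t]\big|^2 .$$

**Theorem 3 (Approximate consistency).** *Choose $r>0$ so that $\mathrm{mmse}_p(\sigma^2)$ and $\mathbb E|\hat X-\mathbb E[\hat X\mid X'_{\sigma^2}]|^2$ are both at most $\sigma^2r$. Set*
$$\eta=\frac1{\sigma^2r}\Big(\delta_\tau(p)+W_2^2(\nu,p_{\sigma^2})+e_p(g,\sigma^2)^2+\chi(\sigma^2)^2+\int_{\tau/2}^{\sigma^2}\chi(t)^2\frac{dt}t\Big).$$
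*Then*
$$W_2^2\big(\mathrm{Law}(X'_\tau),p_\tau\big)+\frac1{\sigma^2}\int_\tau^{\sigma^2}e_p(g,t)^2\,dt\le C\sigma^2r\,(\eta+\eta^\theta).$$

The network $g$ need not be a gradient field. If it takes values in $[-1,1]^d$, one may take $r=d\max(1,\sigma^{-2})$.

Finally, the penalty in (2) removes any separate hypothesis on the student's defect.

**Theorem 4 (Learning from noisy samples).** *Let $p$ be supported on $[-1,1]^d$. Let $\mathcal F$ be a finite class of $L$-Lipschitz networks on $[\tau/4,\infty)$ with values in $[-1,1]^d$, all satisfying Assumption 2 with the same $A$. Suppose that*
$$\mathcal E_p(f^*)+\mathcal R_p(f^*)\le\alpha d\quad\text{for some }f^*\in\mathcal F.$$
*Train $\hat f$ as in Phase I on $n$ noisy samples. Let $\mu$ be any law on the cube with $\mathcal J(\mu)\le\mathcal J(p)+d/\sqrt n$, for example a near-minimizer of (2) over all such laws. With probability at least $1-\zeta$,*
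$$\frac1dW_2^2(p,\mu)\le8\tau+C'\left(\alpha+\sqrt{\frac{\log(2|\mathcal F|/\zeta)}{n}}\right)^{\theta},$$
*where $C'$ depends only on $L,\beta,A,\sigma$.*

For a prescribed per-pixel accuracy, choose $\tau$ small. If $\alpha$ is below a threshold independent of $d$, then $n=O(\log(2|\mathcal F|/\zeta))$ noisy samples suffice. The implied constant depends on the accuracy and on $L,\beta,A,\sigma$. It does not depend on the image size or the network size.

## 5 Lower Bounds

In this section $\sigma=1$, $w(t)=t^{-2}$ and $r=d$.

**Dependence on the Lipschitz Constant.** A single Fourier mode suggests the exponent $\theta\asymp\tau$. In high dimension the exponent can be much smaller.

**Theorem 5.** *Let $L>1$ and $\frac12<\gamma<\frac L2$. For each $d$ there are laws $p,\mu$ on $\mathbb R^d$ with the following properties.*

1. *Both optimal denoisers are $L$-Lipschitz at every level, so both defects vanish.*
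2. *The exact teacher $m^p$ satisfies Assumption 2 with $A=e^{2L}$.*
3. *The error $\eta$, defined as in Theorem 1 or as in Theorem 2, tends to zero as $d\to\infty$.*
4. *There is $C_\gamma$ such that, for every $\tau\in(0,\frac12]$ and all sufficiently large $d$,*
$$W_2^2(p_\tau,\mu_\tau)\ge d\,\eta^{\,C_\gamma\tau^\gamma}.$$

Thus, for $L>1$, the best dimension-free Hölder exponent lies between $\tau^{L+o(1)}$ and $\tau^{L/2-o(1)}$ as $\tau\to0$. This holds even if the prefactor may depend on $\tau$. Since $W_2(p,\mu)\ge W_2(p_\tau,\mu_\tau)$, no power of $\eta$ can replace the logarithm in (4).

At the endpoint $L=1$, the estimate also fails for $\beta<1/2$; see Appendix B.5.

**Necessity of the Defects.** The next statement is a consequence of soft covering [11, 13] and the Gaussian rate-distortion bound. Let $\gamma_d=\mathcal N(0,I_d)$, and let $f_t(y)=y/(1+t)$ be its exact denoiser. This teacher satisfies Assumption 2 with $L=1$ and $A=2$.

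**Proposition 6.** *For each $a\in(0,\frac12)$ there is a random finitely supported law $\pi$ such that:*

* $\mathbb E\,\mathcal E_\pi(f)\le C_ae^{-c_ad}$;
* $W_2^2(\pi,\gamma_d)\ge ad$ *always;*
* $\mathbb E\,W_2^2(\pi,\nu)\ge ad$ *for every fixed law $\nu$;*
* *the truncated sampler of $f$ has expected squared $W_2$ error at most $(\frac12+o(1))d$ against $\pi$.*

Recall that $W_2(p_\tau,\mu_\tau)\ge W_2(p,\mu)-2\sqrt{\tau d}$, and take $\tau$ small. The choice $(p,\mu)=(\gamma_d,\pi)$ shows that $\delta_\tau(\mu)$ cannot be dropped from Theorem 1. The choice $(p,\mu)=(\pi,\gamma_d)$ shows the same for $\delta_\tau(p)$. For the data law $\pi$ with $a$ near $\frac12$, no student built from this exponentially accurate teacher can appreciably beat truncation on average.

## 6 Conclusion

Among laws that Lipschitz networks can denoise, agreement at the observed noise level propagates to lower levels at a Hölder rate independent of the dimension. This gives a nonlinear guarantee for denoising score distillation with an imperfect teacher. It also gives guarantees for proximal evaluation and for consistency training. The Lipschitz constant determines how quickly the Hölder exponent decays, up to a factor of two in the power. Appendix A lists what remains open.

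## References

[1] S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

[2] K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

[3] R. Carroll, P. Hall. Optimal rates of convergence for deconvolving a density. *JASA*, 1988.

[4] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. arXiv:2209.11215.

[5] T. Chen, Y. Zhang, Z. Wang, Y. N. Wu, O. Leong, M. Zhou. Denoising score distillation: From noisy diffusion pretraining to one-step high-quality generation. arXiv:2503.07578.

[6] G. Daras, Y. Dagan, A. Dimakis, C. Daskalakis. Consistent diffusion models. *NeurIPS*, 2023.

[7] G. Daras, A. Dimakis, C. Daskalakis. Consistent diffusion meets Tweedie. *ICML*, 2024.

[8] G. Daras, Y. Cherapanamjeri, C. Daskalakis. How much is a noisy image worth? *ICLR*, 2025.

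[9] J. Dedecker, B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103.

[10] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

[11] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[12] U. Haussmann, E. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 1986.

[13] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

[14] A. Q. Jaffe, N. Ignatiadis, B. Sen. Constrained denoising, empirical Bayes, and optimal transport. arXiv:2506.09986.

[15] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

[16] F. Kruse, L. Baldassari, I. Dokmanić. Learning clean generative processes from noisy measurements. arXiv:2610.42036.

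[17] H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press, 1990.

[18] J.-L. Lions, B. Malgrange. Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.*, 1960.

[19] H. Lu, Q. Wu, Y. Yu. Stochastic forward-backward deconvolution. *ICML*, 2025.

[20] Y. Zhang, T. Chen, Z. Wang, Y. N. Wu, M. Zhou, O. Leong. Score distillation beyond acceleration: Generative modeling from corrupted data. arXiv:2505.13377.

[21] M. Zhou, H. Zheng, Z. Wang, M. Yin, H. Huang. Score identity distillation. *ICML*, 2024.

# Appendix

## A Discussions and Limitations

**Size of the Constants.** The exponent $\theta$ is very small when $L$ is large, and the defects must then be correspondingly small. The bounds are not numerical predictions for image benchmarks. We have not measured the defect of natural images, and our results concern $W_2$ rather than FID.

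**Computation.** We do not prove that gradient training finds a good student. Evaluating $\mathcal R_\mu$ requires the student's optimal denoising risk, which may be hard to compute. The consistency error in Theorem 3 can be estimated by simulation.

**Optimal Exponents.** The gap between $L/2$ and $L$ remains open. We do not claim that the power of the logarithm in (4) is optimal.

## B Proofs

By rescaling we take $\sigma=1$, except in Section B.4. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. For a random variable, $\|\cdot\|$ is its $L^2$ norm. For a function at level $t$, norms and inner products are taken in $L^2(p_t)$.

Fix $T\in[1,2]$ and write
$$t_0=\tau/2,\qquad m=m^p,\qquad s_t=\nabla\log p_t,\qquad H_t=\nabla s_t=(\nabla m_t-I)/t .$$
Both $s_t$ and $H_t$ have moments of all orders under $p_t$, because they are polynomials in conditional moments of the Gaussian noise.

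We use the time-reversal theorem [12]. If $X_T\sim p_T$ is independent of a Brownian motion $B$, the equation
$$X_t=X_T+\int_t^T\frac{m_q(X_q)-X_q}{q}\,dq+B_{T-t},\qquad 0<t\le T, \tag{5}$$
has a solution distributed as the forward noising process of $p$. The drift is locally Lipschitz, so the solution is strong and pathwise unique. This also holds for $T>2$.

Filtrations increase as $t$ *decreases*. They are generated by the initial values and $B$. By the tower property, $m_t(X_t)$ is a martingale. It has Itô integrand $\nabla m_t(X_t)$, and
$$\|m_t(X_t)-m_T(X_T)\|^2\le\mathrm{mmse}_p(T). \tag{6}$$

Define $\mathcal D=\partial_t-\frac12\Delta-s_t\cdot\nabla$, acting on each component of a vector field. For $q<t$, Itô's formula reads
$$u_q(X_q)-u_t(X_t)=-\int_q^t(\mathcal Du)_z(X_z)\,dz+\int_q^t\nabla u_z(X_z)\,dB, \tag{7}$$
where the stochastic integral runs from level $t$ down to level $q$.

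In Lemmas 1–3, $f$ is an $L$-Lipschitz network on $[\tau/4,T]$ that is smooth and bounded, with bounded derivatives. Put
$$e(t)=e_p(f,t),\qquad \mathsf R=\int_{\tau/4}^Te(t)^2\frac{dt}t,$$
and fix constants $L<L_1<L_2<\beta$.

**Lemma 1 (Approximate reverse kernel).** *Let $K_{t,q}\psi(x)=\mathbb E\,\psi(Y_q)$, where $Y$ follows (5) with $f$ in place of $m$ and starts from $Y_t=x$. Suppose $\psi$ is smooth and bounded, with bounded derivatives. Then $k_t=K_{t,q}\psi$ has bounded spatial derivatives of all orders, and*
$$\mathrm{Lip}(k_t)\le(t/q)^{L-1}\mathrm{Lip}(\psi),\qquad \mathcal Dk=\tfrac1t\big((f_t-m_t)\cdot\nabla\big)k .$$

*Proof.* The drift $(f_t(x)-x)/t$ has bounded spatial derivatives of all positive orders. Smoothness of stochastic flows [17] therefore gives the regularity and the Kolmogorov equation
$$\partial_tk=\tfrac12\Delta k+\tfrac1t\big((f_t(x)-x)\cdot\nabla\big)k .$$
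This is the second claim. Under synchronous coupling, the distance between two solutions grows at relative rate at most $(L-1)/t$. Integrating gives the first claim. ∎

**Lemma 2 (From values to Jacobians).** *There is a matrix field $J_t(x)$ with operator norm at most $L_1$ such that*
$$\int_{t_0}^T\|\nabla m_t-J_t\|^2\,dt\le C\mathsf R .$$

*Proof.* Choose $\rho\in(1,2]$ with $L\rho^{2(L-1)}\le L_1$, and let $t_j=t_0\rho^j$ for $j\ge-1$. For each $j\ge0$ with $t_j<T$, put $t_j^+=\min(t_{j+1},T)$. Pick $q_j\in[t_{j-1},t_j]$ with
$$e(q_j)^2\le\frac1{\log\rho}\int_{t_{j-1}}^{t_j}e(t)^2\frac{dt}t .$$
Let $k_t=K_{t,q_j}f_{q_j}$ on $[q_j,t_j^+]$. By Lemma 1, $\mathrm{Lip}(k_t)\le L_1$ and $\|\mathcal Dk\|\le L_1e(t)/t$.

Put $P_t=(m_t-k_t)(X_t)$. Equation (7) gives
$$I_j:=\int_{q_j}^{t_j^+}(\nabla m_t-\nabla k_t)(X_t)\,dB=P_{q_j}-\int_{q_j}^{t_j^+}(\mathcal Dk)_t(X_t)\,dt-P_{t_j^+}.$$
The stochastic integral $I_j$ is orthogonal to $P_{t_j^+}$. Hence
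$$\|I_j\|\le e(q_j)+L_1\int_{q_j}^{t_j^+}e(t)\,\frac{dt}t .$$
Itô's isometry and Cauchy–Schwarz now yield
$$\int_{t_j}^{t_j^+}\|\nabla m_t-\nabla k_t\|^2dt\le C\int_{t_{j-1}}^{t_j^+}e(t)^2\frac{dt}t .$$
Set $J_t=\nabla k_t$ on $[t_j,t_j^+)$ and sum over $j$. Almost every level is counted at most twice on the right. ∎

For a parameter $\lambda>0$, introduce the Carleman weight and norm
$$\varphi(t)=\lambda t^\beta,\qquad\Lambda(t)=t\varphi'(t),\qquad\|F\|_\varphi^2=\int_{t_0}^Te^{2\varphi(t)}\|F_t\|^2\,dt .$$
We always require $\Lambda(t_0)\ge C_0$, where $C_0=C_0(L,\beta)\ge\beta$ is sufficiently large. In particular,
$$\lambda\ge1/t_0\ge1,\qquad 1/t\le\varphi'(t)\le C\lambda\quad\text{on }[t_0,T]. \tag{8}$$

**Lemma 3 (Carleman estimate).** *Let $u$ be a bounded vector field on $[t_0,T]\times\mathbb R^d$ with bounded spatial derivatives of all orders. Suppose $\partial_tu$ and $\nabla\partial_tu$ are continuous and grow at most linearly. If $u_{t_0}=0$ and $\mathrm{Lip}(u_t)\le4L$ for all $t$, then*
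$$c\,\big\|\sqrt\Lambda\,u/t\big\|_\varphi^2\le\|\mathcal Du\|_\varphi^2+\varphi'(T)e^{2\varphi(T)}\|u_T\|^2+C\lambda e^{2\varphi(T)}\mathsf R .$$

*Proof.* Split $\mathcal D=\mathcal S+\mathcal Q$, where
$$\mathcal S=\partial_t-\tfrac12s\cdot\nabla,\qquad\mathcal Q=-\tfrac12(\Delta+s\cdot\nabla).$$
Integration by parts gives $\langle\mathcal Qh,k\rangle=\frac12\langle\nabla h,\nabla k\rangle$. The heat equation gives $\frac d{dt}\int\psi\,p_t=\int(\mathcal S\psi)\,p_t$. The growth assumptions and the moments of $x$, $s$ and $H$ justify each use of these formulas below.

Let $h=e^\varphi u$ and
$$\mathcal H=\int\mathrm{tr}\big(\nabla h\,H\,\nabla h^{\top}\big)\,p_t .$$
We have the commutation relation $\mathcal S\partial_ih=\partial_i\mathcal Sh+\frac12\sum_jH_{ij}\partial_jh$. As in [15], it follows that
$$\frac d{dt}\|h\|^2=2\langle h,\mathcal Sh\rangle,\qquad\frac d{dt}\|\nabla h\|^2=4\langle\mathcal Qh,\mathcal Sh\rangle+\mathcal H .$$
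Also $e^\varphi\mathcal Du=\mathcal Sh+(\mathcal Q-\varphi')h$. Expand the square and discard $\|\mathcal Sh\|^2$ to get
$$e^{2\varphi}\|\mathcal Du\|^2\ge\|(\mathcal Q-\varphi')h\|^2+\frac d{dt}\Big[\tfrac12\|\nabla h\|^2-\varphi'\|h\|^2\Big]+\varphi''\|h\|^2-\tfrac12\mathcal H. \tag{9}$$

To bound $\mathcal H$, write $tH=(J-I)+(\nabla m-J)$. The operator norm of $\nabla h$ is at most $4Le^\varphi$, so
$$\begin{aligned}t\mathcal H&\le(L_1-1)\|\nabla h\|^2+4Le^\varphi\|\nabla m-J\|\,\|\nabla h\|\\&\le(L_2-1)\|\nabla h\|^2+Ce^{2\varphi}\|\nabla m-J\|^2 .\end{aligned}$$
With $\kappa=(L_2-1)/t$,
$$\tfrac\kappa2\|\nabla h\|^2=\kappa\langle(\mathcal Q-\varphi')h,h\rangle+\kappa\varphi'\|h\|^2\le\|(\mathcal Q-\varphi')h\|^2+\big(\kappa\varphi'+\tfrac{\kappa^2}4\big)\|h\|^2 .$$
After substitution in (9), the coefficient of $\|h\|^2$ is
$$\varphi''-\kappa\varphi'-\frac{\kappa^2}4=\frac{(\beta-L_2)\Lambda-(L_2-1)^2/4}{t^2}\ge\frac{c\Lambda}{t^2}.$$

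Integrate over $[t_0,T]$. The boundary term at $t_0$ vanishes, and $\|\nabla h_T\|^2$ has a favorable sign. By Lemma 2 and (8), the remaining error is at most $Ce^{2\varphi(T)}\mathsf R/t_0\le C\lambda e^{2\varphi(T)}\mathsf R$. ∎

**Lemma 4 (Unique continuation).** *Let $f$ and $g$ be any $L$-Lipschitz networks, on $[\tau/4,T]$ and $[t_0,T]$ respectively. Let $X$ solve (5), and let*
$$X'_t=X'_T+\int_t^T\frac{N_q-X'_q}{q}\,dq+B_{T-t},\qquad t_0\le t\le T.$$
*Here $(X_T,X_T')$ is square integrable and independent of $B$, and $N$ is adapted and square integrable. Let $M$ be a square-integrable martingale. Define*
$$Z=X'-X,\qquad D_t=M_t-m_t(X_t),\qquad b(t)=\|N_t-M_t\|+\|g_t(X'_t)-M_t\| .$$
*Suppose that $\|D_{t_0}-D_T\|^2\le8r$ and*
$$\varepsilon:=\|Z_T\|^2+\|D_T\|^2+\int_{\tau/4}^Te_p(f,t)^2\frac{dt}t+\int_{t_0}^Tb(t)^2\frac{dt}t\le\eta r .$$
*Then*
$$\sup_{\tau\le t\le T}\big(\|D_t\|^2+\|Z_t\|^2\big)\le Cr\big(\eta+\eta^{c\tau^\beta}\big).$$

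*Proof.* **Reduction to smooth networks.** Project the values of $f$ and $g$ onto a large ball, extend by zero in $t$, and mollify in $(t,x)$. These operations preserve the Lipschitz bound. By equicontinuity, the mollifications converge at every $x$ for almost every $t$. By dominated convergence, $\varepsilon$ changes by an arbitrarily small amount. The processes $X,X',N,M$ are left unchanged. So it suffices to prove (14) below for smooth bounded $f,g$ with bounded derivatives.

Write
$$\mathsf{Err}=\lambda^2e^{2\varphi(T)}\varepsilon,\qquad\mathsf{Init}=\varphi'(t_0)e^{2\varphi(t_0)}\|D_{t_0}\|^2 .$$

**The displacement is of lower order.** Put $\tilde D=D+N-M$. Then $\frac d{dt}Z=(Z-\tilde D)/t$, so
$$\begin{aligned}\frac d{dt}\big(\varphi'e^{2\varphi}\|Z\|^2\big)&=e^{2\varphi}\Big[\big(\varphi''+2\varphi'^2+\tfrac{2\varphi'}t\big)\|Z\|^2-\tfrac{2\varphi'}t\langle Z,\tilde D\rangle\Big]\\&\ge e^{2\varphi}\Big[\varphi'^2\|Z\|^2-\|\tilde D\|^2/t^2\Big].\end{aligned}$$
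Integrating and using (8),
$$\|\varphi'Z\|_\varphi^2\le2\|D/t\|_\varphi^2+C\,\mathsf{Err}. \tag{10}$$

**Construction of the test field.** Let $v=g-f$, which is $2L$-Lipschitz. Define
$$u_t=\int_{t_0}^t2\varphi'(q)\,e^{-2(\varphi(t)-\varphi(q))}\,K_{t,q}v_q\,dq .$$
Since $\Lambda\ge L-1$, we have $(t/q)^{L-1}\le e^{\varphi(t)-\varphi(q)}$. Lemma 1 then gives $\mathrm{Lip}(u_t)\le4L$ and
$$\mathcal Du=2\varphi'(v-u)+\tfrac1t\big((f-m)\cdot\nabla\big)u .$$
Clearly $u_{t_0}=0$. The Kolmogorov equation gives the remaining regularity required in Lemma 3.

Set
$$U_t=u_t(X_t)-D_t,\qquad G_t=(\mathcal Du)_t(X_t)+2\varphi'U_t .$$
Then
$$G_t=2\varphi'\big(v_t(X_t)-D_t\big)+\tfrac1t\big((f_t-m_t)\cdot\nabla\big)u_t\,(X_t).$$
Moreover,
$$v_t(X_t)-D_t=[g_t(X_t)-g_t(X'_t)]+[g_t(X'_t)-M_t]-(f_t-m_t)(X_t).$$
Hence $\|G_t\|\le C\varphi'\big(\|Z_t\|+b(t)+e_p(f,t)\big)$. By (10),
$$\|G\|_\varphi^2\le C\big(\|D/t\|_\varphi^2+\mathsf{Err}\big). \tag{11}$$

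**The test field tracks the martingale.** Apply Itô's formula to $|U|^2$, using (7) and the martingale property of $D$. The quadratic variation accumulates as $t$ decreases, so it enters the $t$-derivative with a negative sign. Thus, for almost every $t$,
$$\frac d{dt}\|U\|^2\le2\langle U,(\mathcal Du)(X)\rangle=-4\varphi'\|U\|^2+2\langle U,G\rangle .$$
For large $C_0$ we have $\varphi''\le\varphi'^2/2$. Therefore
$$\frac d{dt}\big(\varphi'e^{2\varphi}\|U\|^2\big)\le e^{2\varphi}\big(-\tfrac12\varphi'^2\|U\|^2+\|G\|^2\big).$$
Since $U_{t_0}=-D_{t_0}$, integration gives
$$\tfrac12\|\varphi'U\|_\varphi^2+\varphi'(T)e^{2\varphi(T)}\|U_T\|^2\le\|G\|_\varphi^2+\mathsf{Init}. \tag{12}$$

**Absorption.** Apply Lemma 3 with $(\mathcal Du)(X)=G-2\varphi'U$ and $\|u_T\|\le\|U_T\|+\|D_T\|$. Then use $D=u(X)-U$ and $\sqrt\Lambda/t\le\varphi'$. Together with (11) and (12), this yields
$$\big\|\sqrt\Lambda\,D/t\big\|_\varphi^2\le C_1\big(\|D/t\|_\varphi^2+\mathsf{Err}+\mathsf{Init}\big).$$
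The constant $C_1$ depends only on $L$ and $\beta$, and it does not change when $C_0$ is increased. Taking $C_0\ge2C_1$ gives
$$\big\|\sqrt\Lambda\,D/t\big\|_\varphi^2\le2C_1(\mathsf{Err}+\mathsf{Init}). \tag{13}$$

**Choice of the weight.** Because $D$ is a martingale, $\|D_t\|$ is nonincreasing in $t$ and $\|D_{t_0}\|^2\le\varepsilon+8r$. Restricting the integral to $[3\tau/4,\tau]$ shows that the left side of (13) is at least
$$\frac{\Lambda(t_0)}{3\tau}\,e^{2\varphi(3\tau/4)}\|D_\tau\|^2 .$$
Since $\varphi'(t_0)=2\Lambda(t_0)/\tau$ and $\lambda^2\le e^{2\lambda}$, we obtain
$$\|D_\tau\|^2\le Ce^{(2^{\beta+1}+2)\lambda}\,\varepsilon+Ce^{-c\lambda\tau^\beta}(\varepsilon+8r)\qquad\text{whenever }\Lambda(t_0)\ge C_0. \tag{14}$$

Suppose $0<\eta<1$, and take $\lambda=\log(1/\eta)/(2^{\beta+2}+4)$.

* If $\Lambda(t_0)\ge C_0$, then (14) gives $\|D_\tau\|^2\le Cr(\sqrt\eta+\eta^{c\tau^\beta})$. This is the desired bound after taking $c\le\frac12$.
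* Otherwise $\tau^\beta\log(1/\eta)\le C$. Then $\eta^{c\tau^\beta}$ is bounded below, and $\|D_\tau\|^2\le\varepsilon+8r$ suffices.

The last bound also covers $\eta\ge1$. For $\eta=0$, let $\lambda\to\infty$.

Finally, $Z_t=(t/T)Z_T+t\int_t^T\tilde D_q\,q^{-2}dq$. For $t\ge\tau$, Cauchy–Schwarz gives
$$\|Z_t\|\le\|Z_T\|+\|D_\tau\|+\sqrt\varepsilon .\qquad∎$$

**Lemma 5 (Two laws).** *Suppose Assumption 1 holds. Suppose also that, for some $T\in[1,2]$ and some $L$-Lipschitz map $F$,*
$$\delta_\tau(p)+\delta_\tau(\mu)+W_2^2(p_1,\mu_1)+\|F-m_T^p\|^2_{L^2(p_T)}+\|F-m_T^\mu\|^2_{L^2(\mu_T)}\le\eta r .$$
*Then*
$$W_2^2(p_\tau,\mu_\tau)\le Cr(\eta+\eta^\theta),\qquad W_2^2(p,\mu)\le Cr(\tau+\eta+\eta^\theta).$$

*Proof.* Couple $X_T\sim p_T$ and $X'_T\sim\mu_T$ optimally, so that $\|Z_T\|\le W_2(p_1,\mu_1)$. Let $X'$ be the reverse process of $\mu$, and set $N_t=M_t=m^\mu_t(X'_t)$. Choose $f$ and $g$ that nearly attain the two defects. Then $b(t)=e_\mu(g,t)$ and
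$$\|D_T\|\le\|F-m_T^\mu\|_{L^2(\mu_T)}+L\|Z_T\|+\|F-m_T^p\|_{L^2(p_T)} .$$
Applying (6) to both laws gives $\|D_{t_0}-D_T\|^2\le8r$.

Lemma 4 now applies, and we let the slack in the two infima tend to zero. The claims follow from $W_2(p_\tau,\mu_\tau)\le\|Z_\tau\|$ and
$$W_2(p,\mu)\le\sqrt{\mathrm{mmse}_p(\tau)}+\|D_\tau\|+\sqrt{\mathrm{mmse}_\mu(\tau)} .\qquad∎$$

**Lemma 6 (Above the noise level).** *Under Assumption 2,*
$$W_2^2(p_1,\mu_1)\le2A\big(\mathcal E_p(f)+\mathcal E_\mu(f)\big).$$

*Proof.* Couple the two reverse processes synchronously, starting from an optimal coupling at a large level $T'$. Their difference $Z$ satisfies
$$-\frac d{dt}\|Z_t\|\le\frac{(\mathrm{Lip}(f_t)-1)\|Z_t\|+e_p(f,t)+e_\mu(f,t)}t .$$
Therefore
$$\|Z_1\|\le\Gamma(T')\,W_2(p,\mu)+\int_1^{T'}\frac{\Gamma(t)}t\big(e_p(f,t)+e_\mu(f,t)\big)\,dt .$$
Let $T'\to\infty$ and apply Cauchy–Schwarz with weight $w$. ∎

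### B.1 Proof of Theorem 1

Since $w\ge\frac14$ on $[1,2]$, some $T\in[1,2]$ satisfies
$$e_p(f,T)^2+e_\mu(f,T)^2\le4\big(\mathcal E_p(f)+\mathcal E_\mu(f)\big).$$
By Lemma 6, Lemma 5 applies with $F=f_T$ and $\eta=6\eta_\tau$. This proves (3).

For (4), note that $\eta_\tau\le\eta_0$. Put $\ell=\log(1/\eta_0)\ge1$ and $\tau=\frac12\ell^{-1/\beta}$. Use Lemma 5 with $\beta'=(L+\beta)/2$ in place of $\beta$:
$$W_2^2(p,\mu)\le Cr\Big(\ell^{-1/\beta}+e^{-\ell}+\exp\big(-c\,\ell^{1-\beta'/\beta}\big)\Big)\le Cr\,\ell^{-1/\beta}.$$
If $\eta_0=0$, let $\tau\to0$ instead. ∎

### B.2 Proof of Theorem 2

We construct the common denoiser $F$ required by Lemma 5. Fix any $\eta>\eta_\tau$. Choose $L$-Lipschitz networks $f,g$ with $\mathcal R_p(f)+\mathcal R_\mu(g)\le\eta d$. Then choose $T\in[\frac32,2]$ with
$$e_p(f,T)^2+e_\mu(g,T)^2\le C\eta d .$$
Write $h=T-1$ and $W=W_2(p_1,\mu_1)$.

For $Y\sim\nu_1$, $Y'=Y+\sqrt h\,\xi$ and a network $k$, define
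$$S_\nu(k)=\Big\|\frac{Y'+h\,k_T(Y')}T-Y\Big\| .$$
Since $\mathbb E[Y\mid Y']=(Y'+h\,m_T^\nu(Y'))/T$, we have
$$S_\nu(k)^2=(S_\nu^*)^2+(h/T)^2e_\nu(k,T)^2,\qquad\text{where }S^*_\nu:=S_\nu(m^\nu)\le\sqrt d .$$
If $k$ is $L$-Lipschitz, coupling gives $|S_p(k)-S_\mu(k)|\le(L+1)W$. Using also $S_p^*\le S_p(g)$,
$$S_\mu(f)\le S_p(g)+e_p(f,T)+(L+1)W\le S_\mu^*+\omega,$$
where
$$\omega=e_p(f,T)+e_\mu(g,T)+2(L+1)W\le C\sqrt{\eta d}.$$
Because $h/T\ge\frac13$, it follows that
$$e_\mu(f,T)^2\le9\big(2\sqrt d\,\omega+\omega^2\big)\le Cd\,(\sqrt\eta+\eta).$$

Apply Lemma 5 with $F=f_T$ and $r=d$, and let $\eta\downarrow\eta_\tau$. The square root only halves the constant $c$ in $\theta$. Conclusion (4) follows as in Section B.1. ∎

### B.3 Proof of Theorem 3

Apply Lemma 4 with $T=1$, an optimal initial coupling, and a network $f$ that nearly attains $\delta_\tau(p)$. Take
$$N_t=g_t(X'_t),\qquad M_t=\mathbb E[\hat X\mid X'_t].$$
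The process $X'$ is Markov in the joint filtration, so $M$ is a martingale. We have $b=2\chi$ and $\|D_{t_0}-D_1\|^2\le4r$. Also
$$\|D_1\|\le\chi(1)+L\|Z_1\|+e_p(g,1).$$
So the hypotheses hold with $\varepsilon\le C\eta r$, up to arbitrarily small slack.

The conclusion follows from $W_2(\mathrm{Law}(X'_\tau),p_\tau)\le\|Z_\tau\|$ and
$$e_p(g,t)\le L\|Z_t\|+\chi(t)+\|D_t\| .\qquad∎$$

### B.4 Proof of Theorem 4

Since $w$ is a probability density bounded by $\sigma^{-2}$,
$$\int_{\sigma^2}^\infty\frac{w(t)}{\sqrt{t-\sigma^2}}\,dt\le\frac2\sigma .$$
Together with $|f_t|\le\sqrt d$, this gives
$$|\ell_f(y)|/d\le1+4\sigma+2|y|/\sqrt d .$$
The right side has sub-Gaussian norm at most $C(1+\sigma)$, uniformly in $d$.

Put $\epsilon_n=\sqrt{\log(2|\mathcal F|/\zeta)/n}$. The sub-Gaussian Hoeffding inequality and a union bound show that, with probability at least $1-\zeta$, every empirical loss is within $C'\epsilon_nd$ of its mean. On this event,
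$$\mathcal E_p(\hat f)\le\mathcal E_p(f^*)+C'\epsilon_nd .$$
Consequently,
$$\mathcal E_\mu(\hat f)+\delta_\tau(\mu)\le\mathcal J(\mu)\le\mathcal E_p(\hat f)+\mathcal R_p(f^*)+d/\sqrt n\le(\alpha+C'\epsilon_n)d .$$
Also $\delta_\tau(p)\le\alpha d$.

If $\alpha+\epsilon_n\le1$, apply (3) with $r=d$ and use
$$W_2^2(p,\mu)\le8\tau d+2W_2^2(p_\tau,\mu_\tau).$$
Otherwise the bound $W_2^2(p,\mu)\le4d$ suffices. ∎

### B.5 Proof of Theorem 5

We use two standard facts. The de Bruijn identity says that the derivative of $\mathrm{KL}(\mu_t\|p_t)$ is minus one half of the relative Fisher information. For $w=t^{-2}$ it gives
$$\mathcal E_\mu(m^p)\le2\,\mathrm{KL}(\mu_1\|p_1). \tag{15}$$
Comparing two translated Gaussians under a coupling gives
$$\mathrm{TV}(p_{2\tau},\mu_{2\tau})\le W_2(p_\tau,\mu_\tau)/\sqrt\tau. \tag{16}$$

**Construction.** Let $a=2\gamma-1>0$, and let $\nu(dx)\propto|x|^ae^{-x^2/2}dx$ on $\mathbb R$. Choose $\epsilon\in(0,1)$ with $2\gamma\frac{1+\epsilon}{1-\epsilon}\le L$. Set
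$$p=\nu^{\otimes d},\qquad\mu=\Big(1+\epsilon\prod_{i=1}^d\mathrm{sign}(x_i)\Big)p .$$

**Lipschitz constants.** After rescaling by $\sqrt{t/(1+t)}$, every posterior of $\nu$ at level $t$ has density proportional to $|x|^ae^{-(x-z)^2/2}$ for some $z$. By symmetry, take $z\ge0$. Integration by parts gives
$$\mathbb E[x(x-z)]=a+1,\qquad\mathbb E[x-z]=a\,\mathbb E[1/x]\ge0 .$$
Hence
$$\mathrm{Var}(x)=a+1-\mathbb E[x]\,\mathbb E[x-z]\le2\gamma .$$
It follows that $\mathrm{Lip}(m^p_t)\le2\gamma/(1+t)$, which also gives Assumption 2 with $A=e^{2L}$.

Each posterior of $\mu$ has density at most $\frac{1+\epsilon}{1-\epsilon}$ relative to the corresponding posterior of $p$. Its variance in any direction is larger by at most this factor. So $m^\mu$ is $L$-Lipschitz as well.

**Upper bound at the observed level.** For $x\sim\nu$, let $\psi_t(y)=\mathbb E[\mathrm{sign}(x)\mid x+\sqrt t\,\xi=y]$. Then
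$$\frac{\mu_t}{p_t}(y)=1+\epsilon\prod_{i=1}^d\psi_t(y_i).$$
Bounding KL by the chi-squared divergence and using $|\psi_1|<1$,
$$\mathrm{KL}(\mu_1\|p_1)\le\epsilon^2(\mathbb E\psi_1^2)^d\le e^{-2c_\gamma d}.$$
By (15) and Lemma 6, both versions of $\eta$ are at most $e^{-c_\gamma d}$ for large $d$.

**Lower bound at the target level.** We have $\mathrm{TV}(p_t,\mu_t)=\frac\epsilon2(\mathbb E|\psi_t|)^d$ and
$$\mathbb E|\psi_t|\ge\mathbb E\big[\mathrm{sign}(x)\,\mathrm{sign}(x+\sqrt t\,\xi)\big]=\mathbb P\big(|x|>\sqrt t\,|\xi|\big).$$
Since $\nu([-z,z])\le C_\gamma z^{2\gamma}$, this probability is at least $1-C_\gamma t^\gamma$. It is also bounded away from zero for $t\le1$. So, after enlarging $C_\gamma$, it is at least $\exp(-C_\gamma t^\gamma)$. By (16),
$$W_2^2(p_\tau,\mu_\tau)\ge\tfrac14\tau\epsilon^2\exp\big(-2C_\gamma(2\tau)^\gamma d\big).$$
Compare this with $\eta\le e^{-c_\gamma d}$. For fixed $\tau$ and large $d$, enlarging $C_\gamma$ once more absorbs the prefactor. ∎

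**The endpoint $L=1$.** Take $d=1$, $p=\mathcal N(0,1)$ and
$$\mu=\big(1+\tfrac1{4k^2}\sin kx\big)\,p,\qquad k\to\infty .$$
Both laws are log-concave, so both defects vanish. We have
$$\frac{\mu_t}{p_t}(y)=1+\frac1{4k^2}\,e^{-k^2t/(2(1+t))}\sin\frac{ky}{1+t}.$$
By (15) and Lemma 6, $\eta\le e^{-k^2/2}$ for large $k$. By (16), $W_2^2(p_\tau,\mu_\tau)\ge e^{-3\tau k^2}$ for fixed $\tau$ and large $k$. So the Hölder exponent is at most $6\tau$. In particular, (3) fails for $\beta<\frac12$.

### B.6 Proof of Proposition 6

Put $R=\frac12\log(1/a)>\frac12\log2$ and $n=\lfloor e^{Rd}\rfloor$. Let $\pi$ be uniform on independent points $x_1,\dots,x_n\sim\gamma_d$.

**The teacher is accurate.** Let $\imath$ be the information density of the pair $(x_1,x_1+\xi)$. Jensen's inequality over the other points gives, for $0<s\le1$,
$$\mathbb E\,\mathrm{KL}\big(\pi_1\,\|\,\mathcal N(0,2I_d)\big)\le\mathbb E\log\big(1+e^{\imath}/n\big)\le s^{-1}n^{-s}\,\mathbb E\,e^{s\imath}.$$
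The variable $\imath$ is a sum of $d$ independent, identically distributed terms. Each has mean $\frac12\log2<R$ and finite exponential moments near zero. For a small fixed $s$, the right side is therefore exponentially small in $d$. Now apply (15).

**No fixed law is close.** The Gaussian rate-distortion bound states that $X\sim\gamma_d$ and $I(X;Y)\le Rd$ imply $\mathbb E|X-Y|^2\ge e^{-2R}d=ad$. Since $\pi$ has at most $e^{Rd}$ atoms, this gives $W_2^2(\pi,\gamma_d)\ge ad$.

For a fixed law $\nu$, couple $X\sim\pi$ and $Y\sim\nu$ optimally and measurably, conditionally on the points. Unconditionally, $X\sim\gamma_d$ and $Y$ is independent of the points. For any measurable set $S$,
$$\mathbb P\big((X,Y)\in S\big)\le\sum_{j=1}^n\mathbb P\big((x_j,Y)\in S\big)=n\,(\gamma_d\otimes\nu)(S).$$
So $I(X;Y)\le\log n\le Rd$, and the same bound gives $\mathbb E\,W_2^2(\pi,\nu)\ge ad$.

**Truncation.** The truncated sampler of $f$ outputs $\mathcal N(0,I_d/2)$. For $X\sim\pi$,
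$$W_2\big(\pi,\mathcal N(0,I_d/2)\big)\le\big\|X-\tfrac12(X+\xi)\big\|+\tfrac12W_2\big(\pi_1,\mathcal N(0,2I_d)\big).$$
Averaged over the points, the square of the first term is $d/2$. The second term has exponentially small mean square by Lemma 6. ∎
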